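\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\y{\mathbf y}
\def\x{\mathbf x}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the limiting spectral law for sample correlation matrices from large fold tensor vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a weighted sum of $m$ rank-one projections onto independent $k$-fold tensor products of $n$-dimensional vectors with centered i.i.d.\ entries. Yuan proved that its empirical spectral distribution converges in probability when $k=o(n)$ and $m/n^k\to c\in(0,\infty)$, under moment conditions of all orders on the entries and the weights. For unit weights the limit is the Mar\v{c}enko-Pastur law. We give a short self-contained proof, which needs only a finite fourth moment of the entries and weak convergence of the empirical law of the nonnegative weights. The tensor structure is handled by Pythagoras' theorem in a product basis, and the spectrum by a monotone equation for the resolvent at a negative real point. For factors uniform on the complex unit sphere, the same argument works without the condition $k=o(n)$.
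\end{abstract}

\section{Introduction}\label{sec-intro}

Let $\xi$ be a real or complex random variable, not depending on $n$, with $\bE[\xi]=0$ and $0<\bE[|\xi|^2]<\infty$. Let $\y=(\xi_1,\ldots,\xi_n)$ have independent entries distributed as $\xi$. From $mk$ independent copies $\y_\alpha^{(l)}$ of $\y$, form the vectors
\[
Y_\alpha=\y_\alpha^{(1)}\otimes\cdots\otimes\y_\alpha^{(k)}\in\bC^N,
\qquad U_\alpha=\frac{Y_\alpha}{\|Y_\alpha\|},
\qquad N=n^k,\quad 1\le\alpha\le m,
\]
with the convention that $U_\alpha=0$ if $Y_\alpha=0$. Given deterministic weights $\tau_1,\tau_2,\ldots\ge0$, the \emph{sample correlation matrix} is
\begin{equation}\label{eq-model}
M=M_{n,k,m}=\sum_{\alpha=1}^m\tau_\alpha U_\alpha U_\alpha^*.
\end{equation}
Rescaling $\xi$ does not change $M$, so we take $\bE[|\xi|^2]=1$.

We write $F^M$ for the \emph{empirical spectral distribution} (ESD) of $M$, which gives mass $1/N$ to each eigenvalue. Convergence of $F^M$ in probability means that its L\'evy distance to the limit tends to zero in probability. The parameters $k=k(n)\ge1$ and $m=m(n)$ vary with $n\to\infty$, and we use the conditions
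\begin{gather}
m/N\to c\in(0,\infty),\label{eq-ratio}\\
H_m:=\frac1m\sum_{\alpha=1}^m\delta_{\tau_\alpha}\ \text{converges weakly to a probability measure $H$},\label{eq-tau}\\
k/n\to0.\label{eq-k}
\end{gather}
With $\lambda_\pm=(1\pm\sqrt c)^2$, the Mar\v{c}enko-Pastur law is
\begin{equation}\label{eq-MP}
\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\lambda}\,{\bf 1}_{[\lambda_-,\lambda_+]}(\lambda)\,d\lambda+\max(1-c,0)\,\delta_0 .
\end{equation}

For $k=1$, this law was obtained for sample covariance matrices in \cite{MP67} and for sample correlation matrices in \cite{Jiang}. Ambainis, Harrow and Hastings \cite{AHH} studied fixed $k$ with Gaussian or spherical factors, motivated by quantum information theory. For the covariance version of \eqref{eq-model}, in which $Y_\alpha/\sqrt N$ replaces $U_\alpha$, Lytova \cite{Lytova} treated real factors with $k=o(n)$ by the resolvent method. Collins, Yao and Yuan \cite{CYY} treated complex factors with $k=O(n)$ by the moment method. When $|\xi|=1$, no restriction on $k$ is needed \cite{Yuan23}, and Yaskov \cite{Yaskov25} gave another proof in such a setting.

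Yuan \cite[Theorem 1.1]{Yuan26} proved the convergence of $F^M$ under \eqref{eq-ratio} and \eqref{eq-k}. That theorem assumes that $\xi$ has moments of all orders, and that the weights are positive with
\[
\frac1m\sum_{\alpha=1}^m\tau_\alpha^q\to\gamma_q\le(Cq)^q\qquad\text{for all integers }q\ge1
\]
and some constant $C$. These limits satisfy Carleman's condition $\sum_q\gamma_{2q}^{-1/(2q)}=\infty$, so \eqref{eq-tau} holds by the moment convergence theorem \cite[Appendix B]{BS}. The following statement therefore contains Yuan's theorem in full.

\begin{theorem}\label{Thm}
Assume \eqref{eq-ratio}, \eqref{eq-tau}, \eqref{eq-k} and $\bE[|\xi|^4]<\infty$. Then $F^M$ converges in probability to a deterministic probability distribution $F_c$ on $[0,\infty)$. For each $t>0$, the number $s=\int(\lambda+t)^{-1}\,dF_c(\lambda)$ is the unique positive solution of
\begin{equation}\label{eq-fixed}
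ts+c\int\frac{\tau s}{1+\tau s}\,H(d\tau)=1.
\end{equation}
If $\tau_\alpha\equiv1$, then $F_c$ is the Mar\v{c}enko-Pastur law \eqref{eq-MP}.
\end{theorem}

The proof also gives \cite[Corollary 1.1]{Yuan26}, without the condition \eqref{eq-k}.

\begin{corollary}\label{Coro}
Let $\y$ instead be uniform on the unit sphere of $\bC^n$, and assume \eqref{eq-ratio} and \eqref{eq-tau}. Then the conclusions of Theorem \ref{Thm} hold for every sequence $k=k(n)\ge1$.
\end{corollary}

The proof in \cite{Yuan26} compares $M$ with the covariance matrix through a L\'evy distance inequality. It then quotes the limit of the latter from \cite{CYY}, where it is obtained by graph combinatorics. The shortest earlier route known to us replaces \cite{CYY} by Lytova's argument \cite[Lemma 3.3, Section 4 and Remark 4.1]{Lytova}, which is written for real vectors and is the closest earlier work. That argument controls quadratic forms by an Efron-Stein type inequality. It then needs a variance bound for the trace of the resolvent, lower bounds on complex denominators, a truncation of the weights, and known facts on the solution of the limiting equation in the upper half-plane.

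The proof below needs none of these steps, and it does not compare two ESDs. It rests on two observations. First, in a suitable product basis of Hermitian matrices, the quadratic forms of a tensor vector are orthogonal random variables. One application of Pythagoras' theorem then bounds every traceless form, and the normalization costs one more line. Second, the left side of \eqref{eq-fixed} increases in $s$ with slope at least $t$. This one fact gives the uniqueness of the solution, the stability of the equation, and the concentration of the trace of the resolvent.

The ingredients have precedents. Deriving the Mar\v{c}enko-Pastur equation from concentration of quadratic forms, by removing one sample at a time, goes back to \cite{MP67,BZ,PP}; a short version for real vectors and unit weights is in \cite{Yaskov16}. The equation at negative real points and its monotonicity are familiar in communication theory \cite{TH}. The product basis argument is the one behind the Hoeffding decomposition and the tensorization of maximal correlation \cite{Wits}. Related variance formulas appear in \cite[Lemma 5.1]{Lytova} and \cite{MA}, and Xie \cite{Xie} also separates the length of a sample from its traceless quadratic forms. We know \cite{Yaskov25} only through the account in \cite{Yuan26b}, and we claim no priority for Corollary \ref{Coro}.

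Section \ref{sec-prelim} records two standard facts, with proofs. Section \ref{sec-proofs} proves Theorem \ref{Thm} and Corollary \ref{Coro}.

\section{Preliminaries}\label{sec-prelim}

We write $\Tr$ for the trace and $\tr$ for the trace divided by the dimension, so that $\tr I=1$. Inequalities between Hermitian matrices refer to the positive semidefinite order. We assume $n\ge2$ throughout.

\begin{lemma}\label{Lem-rank}
Let $S\ge0$ be a Hermitian matrix, $u$ a vector, $\tau\ge0$ and $t>0$. Put $G_0=(S+tI)^{-1}$, $G=(S+\tau uu^*+tI)^{-1}$ and $q=u^*G_0u$. Then
\[
u^*Gu=\frac{q}{1+\tau q},\qquad 0\le\Tr G_0-\Tr G\le\frac1t.
\]
\end{lemma}

\begin{proof}
The Sherman-Morrison formula $G_0-G=\tau G_0uu^*G_0/(1+\tau q)$ gives the identity. It also shows that $G_0-G$ is positive semidefinite of rank at most one. Since $G_0-G\le G_0\le I/t$, its trace is at most $1/t$.
\end{proof}

The second fact is the continuity theorem for Stieltjes transforms on the half-line.

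\begin{lemma}\label{Lem-cont}
Let $\mu_n$ be random probability measures on $[0,\infty)$. Suppose that $\int(\lambda+t)^{-1}\mu_n(d\lambda)\to s(t)$ in probability for each $t>0$, where $s$ is deterministic and $ts(t)\to1$ as $t\to\infty$. Then $\mu_n$ converges in probability to a deterministic probability measure $\mu$ on $[0,\infty)$, and $s(t)=\int(\lambda+t)^{-1}\mu(d\lambda)$.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence along which, almost surely, the assumed convergence holds for all rational $t>0$. Fix such an outcome and let $\mu$ be a vague limit point, which exists by Helly's theorem. As $(\lambda+t)^{-1}$ vanishes at infinity, $\int(\lambda+t)^{-1}\mu(d\lambda)=s(t)$ for rational $t>0$. Multiplying by $t$ and letting $t\to\infty$ shows that $\mu$ has mass one. These values determine $\mu$, by analytic continuation and Stieltjes inversion. So $\mu$ does not depend on any of the choices made, and $\mu_n\to\mu$ weakly, almost surely, along the further subsequence. This proves convergence in probability, and the formula for $s(t)$ follows for all $t>0$.
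\end{proof}

\section{Proofs}\label{sec-proofs}

We begin with a single factor.

\begin{lemma}\label{Lem-one}
Let $\kappa=\bE[|\xi|^4]-1<\infty$ and $\x=\y/\sqrt n$. For every Hermitian $B$ with $\tr B=0$,
\[
\bE\big[\|\x\|^4\big]=1+\frac\kappa n,\qquad
\bE\big[\|\x\|^2\,\x^*B\x\big]=0,\qquad
\bE\big[(\x^*B\x)^2\big]\le\frac{\kappa+2}{n}\tr B^2.
\]
\end{lemma}

\begin{proof}
Put $\eta_i=|\xi_i|^2-1$ and $\zeta_{ij}=2\operatorname{Re}(B_{ij}\bar\xi_i\xi_j)$ for $i<j$. Since $\Tr B=0$,
\[
\|\y\|^2=n+\sum_i\eta_i,\qquad \y^*B\y=\sum_iB_{ii}\eta_i+\sum_{i<j}\zeta_{ij}.
\]
The variables $1,\eta_i,\zeta_{ij}$ are pairwise orthogonal in $L^2$: of any two, one has mean zero in some $\xi_l$ on which the other does not depend. Also $\bE[\eta_i^2]=\kappa$ and $\bE[\zeta_{ij}^2]\le4|B_{ij}|^2$. Hence
\[
\bE\big[\|\y\|^4\big]=n^2+n\kappa,\quad
\bE\big[\|\y\|^2\,\y^*B\y\big]=\kappa\Tr B=0,\quad
\bE\big[(\y^*B\y)^2\big]\le(\kappa+2)\Tr B^2.
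\]
Divide by $n^2$.
\end{proof}

The next lemma is all that we need about the tensor structure.

\begin{lemma}\label{Lem-tensor}
Let $\x$ be a random vector in $\bC^n$ with $\rho=\bE[\|\x\|^4]<\infty$, and let $0\le\theta\le\rho$. Suppose that
\[
\bE\big[\|\x\|^2\,\x^*B\x\big]=0,\qquad \bE\big[(\x^*B\x)^2\big]\le\theta\tr B^2
\]
for every traceless Hermitian $B$. Let $X=\x_1\otimes\cdots\otimes\x_k$, where the $\x_l$ are independent copies of $\x$. Then every traceless Hermitian $N\times N$ matrix $A$ satisfies
\[
\bE\big[(X^*AX)^2\big]\le\theta\rho^{k-1}\tr A^2.
\]
\end{lemma}

\begin{proof}
Give the real space of Hermitian matrices the inner product $\tr(BB')$. On the traceless $n\times n$ matrices, diagonalize the quadratic form $B\mapsto\bE[(\x^*B\x)^2]$ in an orthonormal basis $B_1,\ldots,B_{n^2-1}$, and add $B_0=I$. The random variables $\x^*B_j\x$ are then pairwise orthogonal; for $j=0$ this is the first hypothesis. Their second moments equal $\rho$ for $j=0$ and are at most $\theta$ otherwise.

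The $N^2$ products $B_J=B_{j_1}\otimes\cdots\otimes B_{j_k}$ form an orthonormal basis of the Hermitian $N\times N$ matrices. By independence, the variables
\[
X^*B_JX=\prod_{l=1}^k\x_l^*B_{j_l}\x_l
\]
are pairwise orthogonal, with second moment at most $\theta\rho^{k-1}$ unless $J=(0,\ldots,0)$. A traceless $A=\sum_Ja_JB_J$ has $a_{(0,\ldots,0)}=\tr A=0$. Pythagoras' theorem gives
\[
\bE\big[(X^*AX)^2\big]=\sum_Ja_J^2\,\bE\big[(X^*B_JX)^2\big]\le\theta\rho^{k-1}\tr A^2.\qedhere
\]
\end{proof}

We now pass from quadratic forms to the spectrum.

\begin{proposition}\label{Prop}
Assume \eqref{eq-ratio} and \eqref{eq-tau}. Let $U_1,\ldots,U_m$ be any independent random vectors in $\bC^N$ such that, for some $\varepsilon_n\to0$,
\begin{equation}\label{eq-form}
\bE\big|U_\alpha^*AU_\alpha-\tr A\big|\le\varepsilon_n
\qquad\text{for all $\alpha$ and all deterministic }0\le A\le I.
\end{equation}
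Then the matrix \eqref{eq-model} satisfies the conclusions of Theorem \ref{Thm}.
\end{proposition}

\begin{proof}
Fix $t>0$. Put $f(u)=u/(1+u)$ and
\[
G=(M+tI)^{-1},\quad G_\alpha=(M-\tau_\alpha U_\alpha U_\alpha^*+tI)^{-1},\quad
s_n=\tr G,\quad q_\alpha=U_\alpha^*G_\alpha U_\alpha.
\]
Both $s_n$ and $q_\alpha$ are nonnegative.

\medskip
\noindent{\bf Step 1.} We derive an approximate equation for the random variable $s_n$. Taking the normalized trace of $I=tG+MG$ and using Lemma \ref{Lem-rank}, we get
\begin{equation}\label{eq-identity}
1=ts_n+\frac1N\sum_{\alpha=1}^mf(\tau_\alpha q_\alpha).
\end{equation}
The matrix $tG_\alpha$ is independent of $U_\alpha$ and lies between $0$ and $I$. So \eqref{eq-form}, applied conditionally on $G_\alpha$, and Lemma \ref{Lem-rank} give
\[
\bE|q_\alpha-s_n|\le\bE|q_\alpha-\tr G_\alpha|+\bE|\tr G_\alpha-s_n|\le\frac{\varepsilon_n+1/N}{t}=:r_n\to0.
\]
For $u\ge0$ define
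\[
\Phi_n(u)=tu+\frac mN\int f(\tau u)\,H_m(d\tau),\qquad
\Phi(u)=tu+c\int f(\tau u)\,H(d\tau).
\]
Since $|f(a)-f(b)|\le\min(1,|a-b|)$ for $a,b\ge0$, the identity \eqref{eq-identity} yields
\begin{equation}\label{eq-approx}
\bE|\Phi_n(s_n)-1|\le\frac mN\int\min(1,\tau r_n)\,H_m(d\tau)\to0,
\end{equation}
where the limit holds because $(H_m)$ is tight.

\medskip
\noindent{\bf Step 2.} We solve the equation by monotonicity. The function $\Phi$ is continuous and strictly increasing, with $\Phi(0)=0$ and $\Phi(1/t)\ge1$. Thus \eqref{eq-fixed}, which reads $\Phi(s)=1$, has a unique positive solution $s=s(t)$, and $s\le1/t$. By \eqref{eq-ratio} and \eqref{eq-tau}, $\Phi_n(s)\to\Phi(s)=1$. As $\Phi_n(u)-tu$ is nondecreasing,
\[
t|s_n-s|\le|\Phi_n(s_n)-\Phi_n(s)|\le|\Phi_n(s_n)-1|+|1-\Phi_n(s)|.
\]
With \eqref{eq-approx}, this gives $\bE|s_n-s|\to0$. Moreover,
\[
0\le1-ts(t)\le c\int f(\tau/t)\,H(d\tau)\to0\qquad\text{as }t\to\infty.
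\]
Lemma \ref{Lem-cont} now shows that $F^M$ converges in probability to a probability distribution $F_c$ with transform $s(t)$.

If $\tau_\alpha\equiv1$, then \eqref{eq-fixed} is the quadratic equation $ts^2+(t+c-1)s=1$, so
\[
s(t)=\frac{1-c-t+\sqrt{(t+\lambda_-)(t+\lambda_+)}}{2t}.
\]
This is the Stieltjes transform of \eqref{eq-MP} at $-t$. Indeed, inversion gives the density in \eqref{eq-MP}, and the atom at zero is $\lim_{t\downarrow0}ts(t)=\max(1-c,0)$.
\end{proof}

It remains to check \eqref{eq-form} in the two models.

\begin{proof}[Proof of Theorem \ref{Thm}]
Let $X=Y_\alpha/\sqrt N$, $\rho=1+\kappa/n$ and $\theta=(\kappa+2)/n$. Since $n\ge2$, we have $\theta\le\rho$, so Lemma \ref{Lem-one} allows us to apply Lemma \ref{Lem-tensor} to $X$. The norm of $X$ is the product of the norms of its factors. Hence $\bE[\|X\|^2]=1$ and $\bE[\|X\|^4]=\rho^k$.

Given $0\le A\le I$, put $A_0=A-(\tr A)I$ and $D=U_\alpha^*AU_\alpha-\tr A$. Then $\tr A_0=0$, $\tr A_0^2\le1$ and $|D|\le1$. Also $\|X\|^2D=X^*A_0X$, even when $X=0$. Therefore
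\[
|D|\le|X^*A_0X|+\big|1-\|X\|^2\big|,
\]
and the Cauchy-Schwarz inequality gives
\[
\bE|D|\le\sqrt{\theta\rho^{k-1}}+\sqrt{\rho^k-1}=:\varepsilon_n.
\]
Now $\theta\to0$, and $1\le\rho^k\le e^{\kappa k/n}\to1$ by \eqref{eq-k}. So $\varepsilon_n\to0$, and Proposition \ref{Prop} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Coro}]
A standard complex Gaussian vector, for which $\kappa=1$, divided by $\sqrt n$, can be written as $R\x$ with $\x$ uniform on the unit sphere and $R\ge0$ independent of $\x$. Lemma \ref{Lem-one} gives $\bE[R^4]=1+1/n$. Dividing its other two conclusions by $\bE[R^4]$ shows that $\x$ satisfies the hypotheses of Lemma \ref{Lem-tensor} with $\rho=1$ and $\theta=3/(n+1)$. Here $U_\alpha=Y_\alpha$ is a unit vector, so $U_\alpha^*AU_\alpha-\tr A=U_\alpha^*A_0U_\alpha$, with $A_0$ as above. Thus \eqref{eq-form} holds with $\varepsilon_n=\sqrt{3/(n+1)}$ for every $k$, and Proposition \ref{Prop} applies.
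\end{proof}

\end{document}
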